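\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rcr}{R_{\mathrm{cr}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Tet}{Theorem}

\title{Blind decoding of linear Gaussian channels with ISI: when can the channel be estimated first?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For random white codebooks on the cyclic Gaussian channel with a fixed number of unknown taps, we ask when a bounded number of ordinary maximum likelihood decodings, without training, attains the error exponent of the informed decoder. For compact classes of channels we answer this, apart from boundary cases. It does below the critical rate; above that rate the sign of a quadratic form decides. For small known noise variance and generic taps, the threshold is given in closed form.
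\end{abstract}

\section{Introduction}

We study the real Gaussian channel with intersymbol interference (ISI)
\begin{equation}
y_i=\sum_{j=0}^l h_jx_{i-j}+z_i,\qquad i=1,\dots,n, \label{model}
\end{equation}
briefly $y=h*x+z$. Indices are taken modulo $n$, as with a cyclic prefix, $l\ge1$ is fixed, and the noise is white with variance $\sigma^2$. The taps $h$ are unknown; $\sigma$ may be known or not.

Farkas \cite{Farkas} proposed to use white codewords, to fit a channel to every codeword, and to accept the codeword whose fitted channel has the largest mutual information. He suggested that this joint maximisation may be preferable to estimating the channel. But his score depends on the taps only through the amplitude response, and with white codewords the amplitude response shows in the output before any codeword is tried. So we ask: can the receiver compute one channel, or a few, from the output alone, run the ordinary maximum likelihood (ML) decoder for them, and lose nothing in the error exponent?

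The known universal decoders do not work in this way. Feder and Lapidoth \cite{FL} merge the ML rankings of a grid of channels that grows with $n$. Huleihel and Merhav \cite{HM} and, most recently, Elkayam and Feder \cite{EF} evaluate a nonlinear metric on every codeword. So does the generalised likelihood decoder, whose achievable rates were determined by Lapidoth and Telatar \cite{LT}. Estimating first from a training sequence loses exponent in general \cite[Appendix I]{FL}, see also \cite{HWM}. The closest positive result we know is that of Abbe and Zheng \cite{AZ}: finitely many fixed metrics attain the capacity of many compound memoryless channels. Here the metrics are chosen from the output, and the ML exponent is required for each channel of a continuum.

All results concern the error probability averaged over white codebooks, at rates $R$ below the mutual information $I$. When several decodings are made, a universal score chooses among the few returned codewords. For compact classes we show the following.
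\begin{itemize}
\item Below the critical rate a bounded number of decodings suffices.
\item Above it there is a quadratic form $Q$. If $Q$ is positive definite, then one decoding is optimal on a neighbourhood of the channel. If $Q$ takes a negative value, then no bounded number is, even if chosen adaptively.
\item For generic taps $Q$ is positive definite when $R$ is close to $I$, whether $\sigma$ is known or not.
\end{itemize}
For small known $\sigma$ and generic taps the criterion becomes explicit. Let $\kappa$ be the largest fraction of the energy of a tap perturbation that can go into the phase response. For a minimum phase channel with ISI, bounded decoding fails in the nonempty window
\[
\tfrac12\ln(1/\kappa)<I-R<\tfrac12\ln2
\]
and succeeds on both sides of it. On the high rate side we find the exact number of decodings needed for a compact class. It is at most $2^{l+1}$, and it is one for minimum phase classes with $h_0>0$. In contrast, for generic taps the generalised likelihood decoder loses exponent at every rate.

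Section \ref{def} contains the definitions, and Section \ref{thm} the lemmas and main theorems. Section \ref{num} works out two taps. Section \ref{disc} discusses the results and treats the joint decoders.

\section{Definitions}\label{def}

Logarithms are natural, $|\cdot|$ is the Euclidean norm, $\int$ is the mean over $\omega\in[-\pi,\pi]$, and $\|u\|^2=\int u^2$. A quadratic form $A$ evaluated at $d$ is written $A[d]$. For $v\in\R^{l+1}$ put $P_v(\zeta)=\sum v_j\zeta^j$, $P_v^*(\zeta)=\zeta^lP_v(1/\zeta)$ and $\hat v(\omega)=P_v(e^{-i\omega})$. We call $h$ \emph{regular} if $P_h$ and $P_h^*$ have no common zero. Regular vectors form an open dense set, and for them $\hat h$ has no zero.

A channel is described by $\theta=(a,b)=(h/\sigma^2,1/\sigma^2)$, $h\ne0$. The parameter space $\Theta$ consists of all such pairs if $\sigma$ is unknown, and of those with a given $b$ if it is known. Derivatives and interiors refer to $\Theta$. Put
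\[
g=|\hat h|^2/\sigma^2,\qquad I(\theta)=I(h,\sigma)=\tfrac12\textstyle\int\ln(1+g).
\]

Following \cite{Farkas}, let $\mathcal A_n$ be the set of $x\in\R^n$ with
\[
\Big|\frac1n\sum_ix_ix_{i-k}-\delta_{k0}\Big|<n^{-1/4},\qquad 0\le k\le\log_2n .
\]
By Chebyshev's inequality its standard normal probability tends to $1$. The codebook has $M=\lceil e^{nR}\rceil$ independent words, $R>0$, each standard normal conditioned on $\mathcal A_n$. The \emph{type} $t(x,y)\in\R^{l+1}$ is defined by $\ip{v}{t(x,y)}=\ip{v*x}{y}/n$. Uniformly on $\mathcal A_n$,
\begin{equation}
\frac{|y-v*x|^2}n=\frac{|y|^2}n-2\ip v{t(x,y)}+(1+o(1))|v|^2. \label{dist}
\end{equation}
So $t$ is asymptotically the least squares fit, the tap part of the ISI type of \cite{Farkas}.

\begin{Def}
A \emph{call} with taps $v\in\R^{l+1}\setminus\{0\}$ returns the codeword minimising $|y-v*x|$. A \emph{receiver with $K$ calls} makes at most $K$ calls and outputs one of the returned words. Each $v$ is bounded independently of $n$. It may depend on $y$ and on the words returned earlier, but not otherwise on the codebook.
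\end{Def}

A \emph{joint spectrum} is a pair $(u,c)$ of continuous periodic functions with $u>0$ even, $c(-\omega)=\overline{c(\omega)}$ and $|c|<1$. Its \emph{test channel} applies the cyclic filter $uc$ and adds Gaussian noise of spectrum $u^2(1-|c|^2)$. Define $t(u,c)$ by $\ip v{t(u,c)}=\int u\re(\bar{\hat v}c)$, and put
\begin{align*}
J(c)&=-\tfrac12\textstyle\int\ln(1-|c|^2),\\
\psi(\theta)&=|a|^2/(2b)-\tfrac12\ln b,\\
\Gamma_\theta(u)&=\tfrac b2\|u\|^2+\psi(\theta)-\textstyle\int\ln u-\tfrac12,\\
D_\theta(u,c)&=\Gamma_\theta(u)-\ip a{t(u,c)}+J(c).
\end{align*}
Here $J$ is the information rate of the test channel and $D_\theta$ is its divergence rate from (\ref{model}). Let
\begin{align}
E_0(\rho,\theta)&=\min_{u,c}\{D_\theta(u,c)+\rho J(c)\}, \label{E0}\\
E(\theta)&=\max_{0\le\rho\le1}\{E_0(\rho,\theta)-\rho R\}. \label{E}
\end{align}
We will see that $E(\theta)$ is the ML exponent of the ensemble. Denote the optimisers by $\rho_\theta,u_\theta,c_\theta$, and put $v_\theta=a/(1+\rho_\theta)$ and $R_\rho=\partial_\rho E_0$. The \emph{critical rate} is $\Rcr=R_1$.

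\begin{Def}
For compact $\mathcal F\subset\Theta$, $K(\mathcal F,R)$ is the least $K$ for which some receiver with $K$ calls has $\liminf(-\frac1n\ln P_e)\ge E(\theta)$ for every $\theta\in\mathcal F$. It is $\infty$ if there is none. The receiver may know $\mathcal F$ and $R$.
\end{Def}

For $p\in\mathbb C$ and nonnegative $u\in L^2$ let
\begin{align*}
\lambda(p)&=\max_{|c|<1}\{\re(\bar pc)+\tfrac12\ln(1-|c|^2)\},\\
\Lambda_u(v)&=\textstyle\int\lambda(u\hat v).
\end{align*}

\begin{Def}
For $\Rcr(\theta)<R<I(\theta)$ let $A=\Lambda_{u_\theta}''(v_\theta)$. For a direction $\dot\theta=(\dot a,\dot b)$ in $\Theta$ put
\[
Q_\theta[\dot\theta]=\psi''(\theta)[\dot\theta]-E''(\theta)[\dot\theta]-\min_{\tau\in\R}A[\dot a-\tau v_\theta].
\]
The channel is \emph{hard} if $Q_\theta$ takes a negative value. It is \emph{easy} if $Q_\theta$ is positive definite. Channels with $R<\Rcr(\theta)$ are also called easy.
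\end{Def}

Finally we define the output statistic, using frequency bands as in \cite{LT,EF}. Cut $[0,\pi]$ into $B$ equal intervals, and group the discrete Fourier frequencies into bands according to $|\omega|$. This splits $\R^n$ into orthogonal subspaces invariant under convolution. The periodograms of words in $\mathcal A_n$ converge weakly to the uniform measure, because their Fourier coefficients do. So we can let $B=B_n\le\ln n$ grow to infinity so slowly that every $x\in\mathcal A_n$ has mean square within $1\pm\eps_n$ in every band, with $\eps_n\to0$.

Give each frequency the arc of length $2\pi/n$ around it. The \emph{profile} $u_y$ is the step function whose value on a band is the root mean square of $y$ there, rounded up to a positive multiple of $1/n$. For fixed $L$ there are $n^{O(B)}=e^{o(n)}$ profiles with $\|u\|\le L$.

\section{Lemmas, Theorems}\label{thm}

Lemmas \ref{Lconv} and \ref{Lopt} describe the functions just defined. Lemma \ref{Lup} bounds the error of a metric that depends on the profile, and Lemma \ref{Lsel} chooses among the returned words. Lemma \ref{Lfix} produces the channel estimate. Lemmas \ref{Ltest} and \ref{Lhide} give the lower bounds. The last two lemmas concern regular taps and small noise.

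\begin{Lem}\label{Lconv}
The function $\lambda$ is smooth, convex and $1$-Lipschitz. Let $c=c_{u,v}$ solve $c/(1-|c|^2)=u\hat v$, let $s=|c|^2$, and write $\hat d\,\bar{\hat v}/|\hat v|=d_\parallel+id_\perp$. Then
\begin{equation}
\Lambda_u''(v)[d]=\int u^2(1-s)\Big(\frac{1-s}{1+s}d_\parallel^2+d_\perp^2\Big), \label{hess}
\end{equation}
and $\Lambda_u''(v)$ is continuous in $(u,v)\in L^2\times\R^{l+1}$. If $u>0$ is continuous and even, then $\nabla\Lambda_u$ is a diffeomorphism onto an open set. At $t=\nabla\Lambda_u(v)=t(u,c_{u,v})$ the convex conjugate $\Lambda_u^*$ has value $J(c_{u,v})$, gradient $v$ and Hessian $\Lambda_u''(v)^{-1}$.
\end{Lem}
\begin{proof}
The maximiser in $\lambda(p)$ solves $c/(1-|c|^2)=p$ and equals $\nabla\lambda(p)$. So the Hessian of $\lambda$ has eigenvalue $(1-s)^2/(1+s)$ along $p$ and $1-s$ across $p$. It is bounded, continuous and positive definite. Integration gives (\ref{hess}) and the continuity. The rest is Legendre duality.
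\end{proof}

Our exponents will be expressed through
\[
F_\theta(u;\rho,v)=\Gamma_\theta(u)-\Lambda_u(a-\rho v)-\rho\Lambda_u(v)-\rho R .
\]

\begin{Lem}\label{Lopt}
For $\rho\ge0$ let $w(\omega)\in[0,1)$ solve
\begin{equation}
g=\frac{(1+\rho)^2w}{(1-w)(1+\rho w)}. \label{w}
\end{equation}
The unique minimiser $(u^\rho,c^\rho)$ in (\ref{E0}) is given by
\begin{equation}
u^2=\sigma^2\frac{1+\rho w}{1-w},\quad uc=\frac{1+\rho w}{1+\rho}\hat h,\quad |c|^2=w. \label{opt}
\end{equation}
The function $E_0$ is smooth, $R_\rho=J(c^\rho)$, $R_0=I(\theta)$ and $\partial_\rho R_\rho<0$. Every profile $u$ satisfies
\begin{equation}
F_\theta\big(u;\rho,a/(1+\rho)\big)\ge E_0(\rho,\theta)-\rho R. \label{diag}
\end{equation}
For fixed $\theta,\rho$ and $r>0$, the slack in (\ref{diag}) is bounded away from zero on $\|u-u^\rho\|\ge r$.
\end{Lem}
\begin{proof}
Minimise the integrand at each frequency. It tends to infinity at the boundary, and its stationarity equations are
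\[
u^2-u\re(\bar{\hat h}c)=\sigma^2,\qquad (1+\rho)c/(1-|c|^2)=u\hat a .
\]
They give (\ref{w}) and (\ref{opt}). The right side of (\ref{w}) increases from $0$ to $\infty$ with positive derivative in $w$, and it increases in $\rho$. So $w$ is unique and smooth, and $\partial_\rho w<0$ where $g>0$. The claims on $R_\rho$ follow.

The left side of (\ref{diag}) is $D_\theta+\rho J-\rho R$ minimised pointwise over $c$, which proves (\ref{diag}). The pointwise slack is continuous, and positive for $u\ne u^\rho(\omega)$. Uniformly in $\omega$, it blows up at $u=0$ and grows quadratically at infinity. Hence it is at least a positive constant times $(u-u^\rho)^2-r^2/4$. Now integrate.
\end{proof}

Thus for $R<I(\theta)$ we have $\rho_\theta>0$, $c_\theta=c_{u_\theta,v_\theta}$ and
\begin{equation}
E(\theta)=D_\theta(u_\theta,c_\theta)+J(c_\theta)-R,\quad J(c_\theta)\ge R. \label{Eform}
\end{equation}
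If also $R>\Rcr(\theta)$, then $\rho_\theta<1$, $J(c_\theta)=R$, and $\rho_\theta$ and $E$ are smooth. In that case $E(\theta')\le D_{\theta'}(u_\theta,c_\theta)$ for all $\theta'$, with equality at $\theta$. So
\begin{equation}
\nabla E(\theta)=\nabla_{\theta'}D_{\theta'}(u_\theta,c_\theta)\big|_{\theta'=\theta}. \label{env}
\end{equation}

The next lemma is Gallager's bound \cite{Gal}, with its list version, applied to each profile separately.

\begin{Lem}\label{Lup}
Let $k\in\{1,2\}$, $\delta\ge0$, and let $\mathcal U$ be a set of profiles of bounded norm. To $u\in\mathcal U$ assign $\rho(u)\in[0,k]$ and a bounded vector $v(u)$. Let $x$ be the sent word. The probability that $u_y\in\mathcal U$ and at least $k$ wrong words $x'$ satisfy
\[
\ip{v(u_y)}{t(x',y)-t(x,y)}\ge-\delta
\]
is at most
\[
\exp\Big\{-n\Big[\min_{u\in\mathcal U}F_\theta(u;\rho(u),v(u))-k\delta-o(1)\Big]\Big\}.
\]
The term $o(1)$ depends only on $\theta$ and on the bounds.
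\end{Lem}
\begin{proof}
Fix $y$ with profile $u$. We first show that a random codeword $X$ satisfies
\begin{equation}
\mathbb E\,e^{n\ip v{t(X,y)}}\le e^{n(\Lambda_u(v)+o(1))}. \label{mgf}
\end{equation}
A band of dimension $n'$ contributes $\ip{X'}\xi$ to the exponent, where $X'$ is the component of $X$ in the band. Here $|\xi|^2\le n'p^2$, with $p$ the maximum of $u|\hat v|$ on the band. For standard normal $X'$ and $q\ge1$, bound the indicator of $|X'|^2\le n'(1+\eps_n)$ by $\exp\{(q-1)(n'(1+\eps_n)-|X'|^2)/2\}$. The expectation of $e^{\ip{X'}\xi}$ over this event is then at most
\[
\exp\tfrac{n'}2\big[(q-1)(1+\eps_n)+p^2/q-\ln q\big].
\]
With $p=c/(1-c^2)$ and $q=1/(1-c^2)$ this is at most $\exp n'[\lambda(p)+\eps_np]$. Multiply over the bands and divide by the probability of $\mathcal A_n$. Since $\lambda$ is Lipschitz and $|\hat v|$ varies by $O(1/B)$ on a band, (\ref{mgf}) follows.

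Given $x$ and $y$, one wrong word therefore satisfies the inequality of the lemma with probability
\begin{equation}
p_{x,y}\le\exp n[\Lambda_u(v)-\ip v{t(x,y)}+\delta+o(1)]. \label{pair}
\end{equation}
At least $k$ do so with probability at most $\min\{1,(Mp_{x,y})^k\}\le(Mp_{x,y})^\rho$.

Let $\gamma_u$ be the centred Gaussian density with spectrum $u^2$. If $u_y=u$, then $\gamma_u(y)\ge(2\pi e)^{-n/2}e^{-n\int\ln u}$. So by (\ref{dist}) the channel density is at most
\[
\gamma_u(y)\exp n[\ip a{t(x,y)}-\Gamma_\theta(u)+o(1)].
\]
Multiply this by the bound on $(Mp_{x,y})^\rho$, average over $x$ using (\ref{mgf}) for $a-\rho v$, and integrate over $y$. Then sum over the $e^{o(n)}$ profiles.
\end{proof}

Given a compact set of channels, we can fix $L$ so large that $\|u_y\|>L$ has probability at most $e^{-nE(\theta)}$ for all of them and large $n$. In upper bounds we ignore such outputs from now on. All types are then bounded.

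The next lemma uses the familiar device of merging normalised metrics, cf. \cite{FL,EF14}.

\begin{Lem}\label{Lsel}
Let $\mathcal F$ be compact. Suppose that for every $\theta\in\mathcal F$ the $K$ calls of a receiver all miss the sent word with probability at most $e^{-n(E(\theta)-o(1))}$. Then $K(\mathcal F,R)\le K$.
\end{Lem}
\begin{proof}
Take a $1/n$-net, of polynomial size, in a ball containing all $v_\theta$. Among the returned words choose the one with the largest score
\[
\max_{v\text{ in the net}}\{\ip v{t(x,y)}-\Lambda_{u_y}(v)\}.
\]
By (\ref{mgf}), an independent word has score at least $s$ with probability at most $e^{-n(s-o(1))}$. So its probability of reaching the score of the sent word obeys (\ref{pair}) with $v=v_\theta$ and $\delta=0$. By the rest of that proof and (\ref{diag}), the probability that some wrong word of the codebook reaches this score is at most $e^{-n(E(\theta)-o(1))}$.
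\end{proof}

Now we construct the estimate. Measuring each channel against its own exponent is the competitive minimax idea of Feder and Merhav \cite{FM}. The fixed point step is a simple case of Ky Fan's inequality \cite{Fan}.

Let $\mathcal B\subset\Theta$ be a closed ball on which $\Rcr<R<I$. Let $\tau$ be a linear functional such that $\rho(\theta,\eta)=\rho_\eta+\tau(a_\theta-a_\eta)$ lies in $[0,1]$ for $\theta,\eta\in\mathcal B$. Put
\[
f_u(\theta,\eta)=F_\theta(u;\rho(\theta,\eta),v_\eta)-E(\theta).
\]
Its Hessian in $\theta$ is
\begin{equation}
(\psi-E)''[\dot\theta]-\Lambda_u''\big(a-\rho(\theta,\eta)v_\eta\big)[\dot a-\tau(\dot a)v_\eta]. \label{fhess}
\end{equation}

\begin{Lem}\label{Lfix}
(a) If $f_u(\cdot,\eta)$ is strictly convex on $\mathcal B$ for each $\eta\in\mathcal B$, then some $\eta\in\mathcal B$ has $f_u(\theta,\eta)\ge0$ for all $\theta\in\mathcal B$.

(b) Let a call be made with the taps of a channel $\eta$ depending on $u_y$. Under $\theta$, the probability that $f_{u_y}(\theta,\eta)\ge0$ and the call misses the sent word is at most $e^{-n(E(\theta)-o(1))}$.
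\end{Lem}
\begin{proof}
(a) The minimiser of $f_u(\cdot,\eta)$ on $\mathcal B$ is unique, so it is continuous in $\eta$. By Brouwer's theorem this map has a fixed point $\eta$. Then $f_u(\theta,\eta)\ge f_u(\eta,\eta)\ge0$ by (\ref{diag}).

(b) The taps of $\eta$ are a positive multiple of $v_\eta$. By (\ref{dist}), Lemma \ref{Lup} applies with $k=1$ and $\delta=o(1)$.
\end{proof}

For lower bounds we use the standard change of measure and covering arguments, cf. \cite{CK}.

\begin{Lem}\label{Ltest}
Let $(u,c)$ and $(u,c')$ be joint spectra and $\eps>0$.

(a) An event whose probability stays bounded away from zero under the test channel $(u,c)$ has probability at least $e^{-n(D_\theta(u,c)+o(1))}$ under $\theta$.

(b) Consider the event that $t(x,y)$ and $|y|^2/n$ are within $\eps$ of $t(u,c)$ and $\|u\|^2$, and some wrong word has type within $\eps$ of $t(u,c')$. If $J(c')<R$, its probability under the test channel $(u,c)$ tends to $1$. In any case its probability under $\theta$ is at least
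\[
\exp\{-n[D_\theta(u,c)+|J(c')-R|_++o(1)]\}.
\]
\end{Lem}
\begin{proof}
Feed the test channel $(u,c)$ with standard normal input. The output is Gaussian with spectrum $u^2$, whatever $c$ is. The type, the output power, the normalised log-likelihood ratio against $\theta$, and the normalised information density are averages of independent terms of bounded variance, one for each conjugate pair of frequencies. They converge in probability to $t(u,c)$, $\|u\|^2$, $D_\theta(u,c)$ and $J(c)$. Conditioning on $\mathcal A_n$ changes the law by $o(1)$ in total variation. The convergence of the likelihood ratio gives (a).

Apply the same facts to $c'$, and fix $\delta>0$. For all $y$ outside a set of vanishing probability, the following set has posterior probability at least $1/2$: the words of $\mathcal A_n$ with type within $\eps$ of $t(u,c')$ and information density at most $n(J(c')+\delta)$. Its prior probability is thus at least $p=\frac12e^{-n(J(c')+\delta)}$. Some wrong word falls in it with probability at least $\frac12\min\{1,(M-1)p\}$. The exceptional outputs have vanishing probability under $(u,c)$ too. Both claims of (b) follow, the second by changing measure on the remaining typical pairs $(x,y)$.
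\end{proof}

Take $u=u_\theta$, $c'=c_\theta$ and $c=(1-\delta)c_\theta$ in (b). For small $\eps$ the ML decoder errs on this event, by (\ref{dist}). Letting $\delta\to0$ and using (\ref{Eform}), its exponent is at most $E(\theta)$. Lemma \ref{Lup} gives the opposite inequality. So $E(\theta)$ is the ML exponent for $R<I(\theta)$.

Let $\mathcal K_u$ be the closure of $\{t(u,c):J(c)<R\}$. It is compact, and by scaling $c$ it contains $t(u,c)$ whenever $J(c)\le R$. Put $S_u(v)=\max_{t\in\mathcal K_u}\ip vt$ and
\[
\mathcal V(t)=\{v:\ |v|=1,\ \ip vt\ge S_u(v)\}.
\]
The wrong words fill $\mathcal K_u$, so $\mathcal V(t)$ consists of the directions in which a call can find a word of type $t$.

\begin{Lem}\label{Lhide}
Let $(u,c_1),\dots,(u,c_N)$ be joint spectra and $t_j=t(u,c_j)$. If the sets $\mathcal V(t_j)$ are pairwise disjoint, then a receiver with fewer than $N$ calls errs with probability at least $1/N-o(1)$ under one of the $N$ test channels, which may depend on $n$.
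\end{Lem}
\begin{proof}
By compactness there is $\eps>0$ such that the sets $\mathcal V_j=\{|v|=1:\ip v{t_j}\ge S_u(v)-3\eps\}$ are disjoint. Run the receiver with the sent word deleted from the codebook. This run depends only on $y$ and the wrong words, so its law is the same under all $N$ test channels up to $o(1)$. The directions of its calls always avoid some $\mathcal V_j$. Hence for some $j$ they avoid $\mathcal V_j$ with probability at least $1/N-o(1)$ under the $j$th test channel.

Apply Lemma \ref{Ltest}(b) to a finite net of $\mathcal K_u$. With probability tending to $1$, the sent type is within $\eps$ of $t_j$, and every point of $\mathcal K_u$ is within $\eps$ of the type of a wrong word. Then for each unit $v\notin\mathcal V_j$ some wrong word exceeds the sent one by $\eps$ in $\ip v\cdot$. By (\ref{dist}), restoring the sent word does not change the answer to a call in such a direction. By induction on the calls, the real run equals the deleted run, and the sent word is never returned.
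\end{proof}

\begin{Lem}\label{Lreg}
If $h$ is regular, then $d\mapsto\re(\bar{\hat h}\hat d)$ is a bijection from $\R^{l+1}$ onto the cosine polynomials of degree at most $l$.
\end{Lem}
\begin{proof}
If the image of $d$ is zero, then $P_dP_h^*=-P_hP_d^*$, so $P_h$ divides $P_d$. The quotient has real coefficients and zero real part on the unit circle, so it vanishes. The dimensions agree.
\end{proof}

For regular $h$, with $d_\perp$ taken relative to $\hat h$, define
\[
m(h)=\exp\int\ln|\hat h|^2,\qquad \kappa(h)=\max_{|d|=1}\int d_\perp^2 .
\]
Lemma \ref{Lreg} shows that $\kappa(h)<1$.

\begin{Lem}\label{Lsmall}
Let $\sigma=e^{-R}$ and $R\to\infty$. Uniformly for $\rho\in[0,1]$ and $h$ in a compact set of regular vectors,
\[
w\to1,\qquad R_\rho-R\to\frac12\ln\frac{m(h)}{1+\rho}.
\]
If $1<m(h)<2$ on this set, then $\rho_\theta\to m(h)-1$ uniformly, and the Hessian of $E$ with respect to $h$ stays bounded.
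\end{Lem}
\begin{proof}
With $1-w=\sigma^2\nu$, equation (\ref{w}) reads
\[
|\hat h|^2\nu(1+\rho-\rho\sigma^2\nu)=(1+\rho)^2(1-\sigma^2\nu).
\]
By the implicit function theorem $\nu$ is smooth in $(\omega,h,\rho,\sigma^2)$ up to $\sigma=0$, where $\nu=(1+\rho)/|\hat h|^2$. Also $R_\rho-R=-\frac12\int\ln\nu$, which gives the first claims. Applying the same theorem to $\int\ln\nu=0$ shows that $\rho_\theta$ is smooth in $(h,\sigma^2)$ up to $\sigma=0$, with value $m(h)-1$ there. By (\ref{env}) and (\ref{opt}),
\[
\ip{\nabla_hE}d=\frac{\rho_\theta}{1+\rho_\theta}\int\nu\re(\bar{\hat h}\hat d),
\]
and the derivatives of the right side are bounded.
\end{proof}

We can now prove the main results.

\begin{Tet}\label{main}
Let $R>0$ and let $\mathcal F\subset\Theta$ be compact, with $\sigma$ known or unknown.

(a) If all channels in $\mathcal F$ are easy, then $K(\mathcal F,R)<\infty$. On a small enough neighbourhood of a channel with positive definite $Q_\theta$, one call suffices.

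(b) If the interior of $\mathcal F$ contains a hard channel, then $K(\mathcal F,R)=\infty$.
\end{Tet}

\begin{proof}
(a) It is enough to find calls that work on a neighbourhood of each $\theta^o\in\mathcal F$. We then take a finite cover, make all its calls, and use Lemma \ref{Lsel}.

Suppose first that $Q_{\theta^o}$ is positive definite. Let $\tau(\dot a)$ be the minimiser in its definition; this is linear in $\dot a$. The form (\ref{fhess}) is continuous in $(\theta,\eta,u)$ and equals $Q_{\theta^o}$ at $(\theta^o,\theta^o,u_{\theta^o})$. So there is $r>0$ such that it is positive definite when $\|u-u_{\theta^o}\|\le r$ and $\theta,\eta$ lie in any small enough ball $\mathcal B$ about $\theta^o$. For these profiles take $\eta$ from Lemma \ref{Lfix}(a).

For the other profiles take $\eta=\theta^o$. By Lemma \ref{Lopt}, $f_u(\theta^o,\theta^o)$ is then at least a positive constant. Moreover $f_u(\cdot,\theta^o)$ is Lipschitz uniformly in $\|u\|\le L$. So it is nonnegative on $\mathcal B$, if $\mathcal B$ is small. By Lemma \ref{Lfix}(b), this single call is optimal on $\mathcal B$.

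Suppose next that $R<\Rcr(\theta^o)$. Then $E_0-\rho R$ is increasing at $\rho=1$. So there are $\rho\in(1,2]$ and $\delta>0$ with
\[
E_0(\rho,\theta)-\rho R\ge E(\theta)+2\delta
\]
near $\theta^o$. Call $l+1$ independent vectors within $\eps$ of $h^o$ whose cone contains $h^o$ in its interior. Let $\theta$ be so near $\theta^o$ that $h$ lies in this cone, within $\eps$ of $h^o$. Suppose that all calls miss the sent word.

If they all return the same word $x'$, then adding the inequalities from (\ref{dist}) gives $\ip{v_\theta}{t(x',y)-t(x,y)}\ge-o(1)$. Otherwise, for small $\eps$, two different wrong words satisfy the inequality of Lemma \ref{Lup} with $v=a/(1+\rho)$ and this $\delta$, because types are bounded. Use that lemma with $k=1$ and $k=2$ respectively. By (\ref{diag}), both events have exponent at least $E(\theta)$.

(b) Let $\theta^o$ be an interior point with $Q_{\theta^o}[\dot\theta]<0$. Write $u,\rho,v^o,A$ for its quantities, and put $t^o=\nabla\Lambda_u(v^o)$ and $e=v^o/|v^o|$. By Lemma \ref{Lconv}, each $t$ near $t^o$ is the type of a joint spectrum $(u,c)$ with $J(c)=\Lambda_u^*(t)$. Its divergence from $\theta$ exceeds $E(\theta)$ by
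\[
G(\theta,t)=\Gamma_\theta(u)-\ip at+\Lambda_u^*(t)-E(\theta).
\]
At $(\theta^o,t^o)$ we have $G=0$, $\nabla_tG=-\rho v^o$, and $\nabla_\theta G=0$ by (\ref{env}).

Let $\tau$ be the minimiser in $Q_{\theta^o}[\dot\theta]$, and let $p$ be the matrix $A$ applied to $\dot a-\tau v^o$. Then $p\perp e$ and $\ip{\dot a}p=A^{-1}[p]=A[\dot a-\tau v^o]$. Put
\[
\theta_\eps=\theta^o+\eps\dot\theta,\qquad t_\eps=t^o+\eps p-\delta\eps^2e .
\]
Taylor's formula gives
\[
G(\theta_\eps,t_\eps)=\eps^2\big(\tfrac12Q_{\theta^o}[\dot\theta]+\rho|v^o|\delta\big)+O(\eps^3).
\]
Fix $\delta>0$ so small that this is negative for all small $\eps>0$.

Near $t^o$ the set $\{\Lambda_u^*\le R\}$ has a smooth boundary through $t^o$, with outer normal $e$. So $\mathcal K_u$ contains a ball of some radius $r>0$ centred at $t^o-re$. For a unit vector $v$ with $|v-e|=\alpha$ this gives $S_u(v)\ge\ip v{t^o}+r\alpha^2/2$. If $v\in\mathcal V(t_\eps)$ and $\delta\eps^2\le r/2$, it follows that
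\[
\eps\alpha|p|\ge\delta\eps^2+r\alpha^2/4 .
\]
Hence $\alpha/\eps$ lies between two positive constants.

Given $K$, we can therefore choose small $\eps_1\gg\dots\gg\eps_{K+1}$ with $\theta_{\eps_j}\in\mathcal F$ and the sets $\mathcal V(t_{\eps_j})$ disjoint. Take any receiver with $K$ calls. By Lemmas \ref{Lhide} and \ref{Ltest}(a), for some $j$ and infinitely many $n$ its error probability under $\theta_{\eps_j}$ is at least
\[
\exp\{-n[E(\theta_{\eps_j})+G(\theta_{\eps_j},t_{\eps_j})+o(1)]\}.
\]
Since $G<0$, the receiver is not optimal.
\end{proof}

\begin{Tet}\label{near}
Let $h$ be regular with at least two nonzero taps, and let $\sigma>0$ be known or unknown. Then $Q_\theta$ is positive definite for all $R<I(\theta)$ close enough to $I(\theta)$.
\end{Tet}
\begin{proof}
Rescale the output so that $\sigma=1$. Differentiating (\ref{E}) gives
\[
E''=\partial_\theta^2E_0+(\partial_\theta R_\rho)^2/(-\partial_\rho R_\rho).
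\]
As $R\uparrow I$ we have $\rho_\theta\to0$ and $Q_\theta$ converges. It suffices to show that the limit is positive definite. At $\rho=0$ we have $E_0\equiv0$, $w=g/(1+g)$ and $\partial_\rho w=-w(1-w)(2-w)$.

Let $d=\dot a-\dot bh$ be the change of the taps, and put
\[
p=2\sqrt g\,d_\parallel-\dot b,\qquad \ip p{p'}_*=\int\frac{pp'}{2(1+2g)},
\]
\[
\alpha=\int\frac g{1+2g},\qquad \beta=\int\frac{\sqrt g\,d_\parallel+\dot bg}{1+2g}.
\]
We have $\psi''[\dot\theta]=|d|^2+\dot b^2/2$. By (\ref{hess}),
\[
A[\dot a]=\int\Big(\frac{(d_\parallel+\dot b\sqrt g)^2}{1+2g}+d_\perp^2\Big),
\]
and minimising over $\tau$ subtracts $\beta^2/\alpha$. Comparing integrands gives
\begin{align*}
\psi''[\dot\theta]-A[\dot a]&=\ip pp_*,\\
-\partial_\rho R_\rho=\tfrac12\textstyle\int w(2-w)&=\ip ww_*+\alpha,\\
\partial_\theta R_0[\dot\theta]=\int\frac{2\sqrt g\,d_\parallel+\dot bg}{2(1+g)}&=\ip pw_*+\beta .
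\end{align*}
So the limit of $Q_\theta[\dot\theta]$ is
\[
\ip pp_*+\frac{\beta^2}\alpha-\frac{(\ip pw_*+\beta)^2}{\ip ww_*+\alpha}.
\]
By the Cauchy--Schwarz inequality this is positive unless $(p,\beta)$ is a multiple of $(w,\alpha)$. Now $p$ is a trigonometric polynomial, and $w=1-1/(1+g)$ is not, since $g$ is not constant. So the multiple is zero. But $p=0$ gives $\beta=\dot b/2$. Hence $\dot b=0$, and $d=0$ by Lemma \ref{Lreg}.
\end{proof}

For a set $\mathcal G$ of nonzero tap vectors, let $N(\mathcal G)$ be the largest number of its members sharing one amplitude response. The amplitude response determines $P_hP_h^*$, which leaves one choice in each of $l$ reciprocal pairs of zeros, and a sign. So $N(\mathcal G)\le2^{l+1}$. We call $h$ \emph{minimum phase} if $P_h$ has no zero in the closed unit disc. Such $h$ is regular, and $N(\mathcal G)=1$ if all members are minimum phase with $h_0>0$.

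\begin{Tet}\label{small}
Let $\mathcal G$ be a nonempty compact set of regular vectors. Let $\mathcal F_R$ consist of the channels with $h\in\mathcal G$ and known $\sigma=e^{-R}$, so that $I-R\to\frac12\ln m(h)$. The following hold for all large enough $R$.

(a) If $1<m(h)<\min\{2,1/\kappa(h)\}$ on $\mathcal G$, then $K(\mathcal F_R,R)=N(\mathcal G)$.

(b) If $1/\kappa(h)<m(h)<2$ at an interior point of $\mathcal G$, then $K(\mathcal F_R,R)=\infty$.

(c) If $m(h)>2$ on $\mathcal G$, then $K(\mathcal F_R,R)<\infty$.

Moreover, $\kappa(h)>1/2$ for every minimum phase $h$ with at least two nonzero taps.
\end{Tet}
\begin{proof}
We identify channels with their taps and use Lemma \ref{Lsmall} throughout. In case (c) it gives $R<\Rcr$, so Theorem \ref{main}(a) applies.

In case (b) it gives $\Rcr<R<I$. Let $d$ attain $\kappa(h)$ and $\dot a=d/\sigma^2$. Subtracting a multiple of $h$ does not change $d_\perp$. So (\ref{hess}) and (\ref{opt}) give
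\[
\sigma^2Q_\theta[\dot\theta]\le1-\int(1+\rho_\theta w)d_\perp^2+o(1)\to1-m\kappa<0,
\]
and Theorem \ref{main}(b) applies.

For the upper bound in (a), use $f_u$ with $\tau=0$. We claim that there is $r>0$ with the following property for all large $R$. If $h^o\in\mathcal G$ and $\|u-|\hat h^o|\|\le r$, then Lemma \ref{Lfix}(a) applies on the ball $|h-h^o|\le r$.

For small $r$ and large $R$ we have $\Rcr<R<I$ on all these balls. By (\ref{fhess}) and (\ref{hess}), $\sigma^2$ times the Hessian of $f_u(h,\eta)$ in a unit direction $d$ is
\[
1-\int\frac{u\sqrt s}{|\hat\xi|}\Big(\frac{1-s}{1+s}d_\parallel^2+d_\perp^2\Big)+O(\sigma^2).
\]
Here $\xi=h-\rho_\eta\eta/(1+\rho_\eta)$, $\sqrt s/(1-s)=u|\hat\xi|/\sigma^2$, and the components are relative to $\hat\xi$. If the claim failed, this expression would be nonpositive along a sequence with $\sigma\to0$, $d$ convergent, $h,\eta\to h^*\in\mathcal G$ and $u\to|\hat h^*|$ in $L^2$. Along it $\xi\to h^*/m(h^*)$, so $u/|\hat\xi|\to m(h^*)$ in $L^2$, and $s\to1$ in measure. The limit is at least $1-m(h^*)\kappa(h^*)>0$. This proves the claim.

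Write $N=N(\mathcal G)$ and
\[
\mathcal H(u)=\{h\in\mathcal G:\|u-|\hat h|\|\le r'\}.
\]
For small $r'\in(0,r]$, no $\mathcal H(u)$ contains $N+1$ points at mutual distances at least $r$. Otherwise, letting $r'\to0$, compactness would give $N+1$ members of $\mathcal G$ with one amplitude response. So $\mathcal H(u)$ is covered by at most $N$ balls of radius $r$ with centres in $\mathcal H(u)$. For $u=u_y$, the receiver calls the $\eta$ of Lemma \ref{Lfix}(a) for each ball.

The triangle inequality in each band gives $\|u_y-|\hat h|\|\le|z|/\sqrt n+o(1)$. Thus the event $h\notin\mathcal H(u_y)$ has an exponent that tends to infinity as $\sigma\to0$, while $E\le I-R$ stays bounded. Outside this event apply Lemma \ref{Lfix}(b) to a call whose ball contains $h$. Lemma \ref{Lsel} gives $K\le N$.

For the lower bound take $N$ members $h^j$ with a common $|\hat h|$. Put $u^2=|\hat h|^2+\sigma^2$ and $c_j=\hat h^j/u$. The test channels are the channels themselves, and $t_j=h^j$. Taking $c=\sqrt{1-\sigma^2}\,\hat v/(|\hat v|+\eps)$, for which $J(c)\le R$, and letting $\eps\to0$ shows that
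\[
S_u(v)\ge\sqrt{1-\sigma^2}\int|\hat v||\hat h| .
\]
Suppose that two sets $\mathcal V(h^j)$ meet for arbitrarily small $\sigma$. Then some unit $v$ has $\int\re(\bar{\hat v}\hat h^j)\ge\int|\hat v||\hat h|$ for both indices. Both responses have the phase of $\hat v$ almost everywhere, so they coincide, a contradiction. By Lemma \ref{Lhide}, fewer than $N$ calls give exponent zero for some $h^j$, whereas $E>0$.

Finally let $h$ be minimum phase, with $P_h$ of degree $k\ge1$. We have
\[
2\int d_\perp^2=|d|^2-\sum_{i,j}\mu_{i+j}d_id_j,\quad \mu_j=\int e^{-ij\omega}\,\bar{\hat h}/\hat h .
\]
Since $1/P_h$ is analytic on the disc, $\mu_k=h_k/h_0\ne0$ and $\mu_{2k}=0$. So the last form is indefinite in $(d_0,d_k)$, and $\kappa>1/2$.
\end{proof}

\section{Numerical Result}\label{num}

For two taps Theorem \ref{small} can be evaluated by hand. The vector $h$ is regular when $|h_0|\ne|h_1|$. We have
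\[
d_\perp^2=\frac{(h_0d_1-h_1d_0)^2\sin^2\omega}{|\hat h|^2},\qquad \int\frac{\sin^2\omega}{|\hat h|^2}=\frac1{2m(h)},
\]
where $m(h)=\max\{h_0^2,h_1^2\}$. Hence $m(h)\kappa(h)=|h|^2/2$.

Draw the square $[-1,1]^2$, its circumscribed disc, and the square $[-\sqrt2,\sqrt2]^2$ around the disc. Inside the small square the rate exceeds $I$. For compact classes off the diagonals, and large $R$, the other three open regions behave as follows.
\begin{itemize}
\item Between the small square and the circle, at most four calls are needed. One is enough if $h_0>|h_1|$.
\item In the four corners between the circle and the large square, no bounded number is enough for a class with nonempty interior.
\item Outside the large square, a bounded number is enough again.
\end{itemize}
In the small noise limit, $10\log_{10}m(h)$ is the margin of the signal to noise ratio over the value at which $I=R$. Table \ref{tab} lists the margins in the first two regions.

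\begin{table}[ht]
\caption{Margins in dB for two taps, $h_0>|h_1|$, small known noise}\label{tab}
\centering
\begin{tabular}{c|c|c}
$|h_1|/h_0$ & one call is optimal & no bounded number is\\ \hline
0.25 & 0 to 2.75 & 2.75 to 3.01\\
0.50 & 0 to 2.04 & 2.04 to 3.01\\
0.75 & 0 to 1.07 & 1.07 to 3.01\\
0.90 & 0 to 0.43 & 0.43 to 3.01
\end{tabular}
\end{table}

\section{Discussion}\label{disc}

The threshold has a simple reading. With $1+\rho=m$, the condition $m\kappa<1$ says that $\int d_\parallel^2>\rho\int d_\perp^2$ for every $d\ne0$. To displace the estimate by $d$, the noise must imitate the amplitude change $d_\parallel$. The decoder is harmed by the phase change $d_\perp$ that comes with it. Estimating first is free when the imitation always costs more than the harm. Comparing these two weighted norms is a finite dimensional version of the problem of Helson and Szeg\H{o} \cite{HS}.

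One might expect joint fitting to be at least as good as estimating first. It is not. Fit $l+1$ taps to each codeword by least squares, obtaining $\tilde h$ and the residual variance $\tilde\sigma^2$. The generalised likelihood decoder minimises $\tilde\sigma$. The rule of \cite{Farkas}, here with $l+1$ unrounded taps, maximises $I(\tilde h,\tilde\sigma)$.

\begin{Tet}\label{joint}
Let $h$ be regular with at least two nonzero taps.

(a) At every rate $0<R<I(\theta)$, the generalised likelihood decoder has exponent strictly less than $E(\theta)$.

(b) At all rates close enough to $I(\theta)$ from below, the rule maximising $I(\tilde h,\tilde\sigma)$ has error probability tending to $1$.
\end{Tet}
\begin{proof}
Let $\varphi$ be a continuous, strictly monotone function of $g$. Then the functional $d\mapsto\int\varphi\re(\bar{\hat h}\hat d)$ is not of the form $\mu\ip hd$. Otherwise, by Lemma \ref{Lreg}, $\varphi-\mu$ would be orthogonal to $1$ and to $g$. Then $\varphi$ and $g$ would be uncorrelated, which is impossible for nonconstant $g$. Note also that, by (\ref{dist}), $\tilde h=t+o(1)$ and $\tilde\sigma^2=|y|^2/n-|t|^2+o(1)$ at bounded output power.

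(a) Let $u=u_\theta$ and $t^o=t(u,c_\theta)$. By (\ref{opt}) and the above, with $\varphi=1+\rho_\theta w$, the vector $t^o$ is not a multiple of $h$. Choose $p$ with $\ip{t^o}p<0<\ip hp$. For small $\eps>0$, Lemma \ref{Lconv} gives $c$ with $t(u,c)=t^o+\eps p$ and
\[
D_\theta(u,c)=D_\theta(u,c_\theta)-\eps\rho_\theta\ip{v_\theta}p+O(\eps^2).
\]
Since $|t^o+\eps p|<|t^o|$, a wrong word of type near $t^o$ beats a sent word of type near $t^o+\eps p$. Apply Lemma \ref{Ltest}(b) with $c'=c_\theta$, and compare with (\ref{Eform}).

(b) Let $u^2=|\hat h|^2+\sigma^2$. The test channel $(u,\hat h/u)$ is the true channel, its type is $h$, and $\Lambda_u^*$ has value $I(\theta)$ and gradient $a$ at $h$. A word of type $t$ near $h$ has limiting score $I(t,(\|u\|^2-|t|^2)^{1/2})$. The derivative of this score at $h$ is $\int u^{-2}\re(\bar{\hat h}\hat d)$ plus a multiple of $\ip hd$, so its gradient is not a multiple of $a$. Hence some $t'$ near $h$ has a larger score and $\Lambda_u^*(t')<I(\theta)$. For $R>\Lambda_u^*(t')$, Lemma \ref{Ltest}(b) supplies a wrong word of type near $t'$ with probability tending to $1$.
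\end{proof}

Part (b) is at odds with the analysis in \cite{Farkas}, where a growing number of rounded taps is fitted. The packing lemma there treats the output as typical for the output law of each fitted channel. A wrong codeword may leave a coloured residual, and then this need not hold. We have used the objects of \cite{Farkas}, but none of its theorems.

Some cases remain open. Theorem \ref{main} does not decide $R=\Rcr$, a singular nonnegative $Q_\theta$, or classes that reach $I(\theta)=R$. Theorem \ref{small}(a) needs a known noise variance. The negative results concern the white ensemble, not every code. Finally, the estimate is obtained as a fixed point. It does not involve the codebook, but we have not studied the cost of computing it.

\begin{thebibliography}{99}
\bibitem{Farkas} L. Farkas, ``Blind decoding of linear Gaussian channels with ISI, capacity, error exponent, universality,'' arXiv preprint, January 2008.
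\bibitem{FL} M. Feder and A. Lapidoth, ``Universal decoding for channels with memory,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, no. 5, 1998.
\bibitem{HM} W. Huleihel and N. Merhav, ``Universal decoding for Gaussian intersymbol interference channels,'' arXiv:1403.3786.
\bibitem{EF} N. Elkayam and M. Feder, ``Universal decoding for Gaussian MIMO-ISI: spherical ensembles and symmetric neighborhoods,'' arXiv:2611.09383.
\bibitem{LT} A. Lapidoth and \.I. E. Telatar, ``Gaussian ISI channels and the generalized likelihood ratio test,'' in \emph{Proc. IEEE ISIT}, 2000.
\bibitem{HWM} W. Huleihel, N. Weinberger and N. Merhav, ``Erasure/list random coding error exponents are not universally achievable,'' arXiv:1410.7005.
\bibitem{AZ} E. Abbe and L. Zheng, ``Linear universal decoding for compound channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 12, 2010.
\bibitem{Gal} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
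\bibitem{EF14} N. Elkayam and M. Feder, ``A universal decoder relative to a given family of metrics,'' arXiv:1401.6432.
\bibitem{FM} M. Feder and N. Merhav, ``Universal composite hypothesis testing: a competitive minimax approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 6, 2002.
\bibitem{Fan} K. Fan, ``A minimax inequality and applications,'' in \emph{Inequalities III}. Academic Press, 1972.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. Academic Press, 1981.
\bibitem{HS} H. Helson and G. Szeg\H{o}, ``A problem in prediction theory,'' \emph{Ann. Mat. Pura Appl.}, vol. 51, 1960.
\end{thebibliography}

\end{document}
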